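# Saving Rounds and Bandwidth Together in Distributed Primal-Dual Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated saddle point algorithm of Yu, Liu and Pan minimizes a regularized empirical risk with condition number $\kappa$ in $\tilde O(\sqrt\kappa)$ rounds, each carrying $d$ numbers per machine. We show that for separable regularizers, the number of rounds and the amount of communication can both be reduced by polynomial factors. For any $1\le r\le\sqrt\kappa$, our algorithm takes about $r$ rounds. Over the whole run, each of $K$ equally loaded machines exchanges about $d+\sqrt{d\kappa}+\kappa^2/(Kr^4)$ numbers. Here $\kappa\le d^3$, and "about" hides a factor $(dK)^{o(1)}\log(1/\epsilon)$. When $d\ge\kappa$, about $1+\sqrt\kappa/(Kd)^{1/4}$ rounds therefore suffice, at the total cost of about one model-sized vector per machine. The losses may be arbitrary smooth convex functions, and no similarity between machines is assumed. We also treat messages of bounded length and non-smooth losses.

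## 1 INTRODUCTION

We study regularized empirical risk minimization with linear predictors,

$$\min_{x\in\mathbb R^d}\ \mathcal P(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x).\tag{1}$$

The losses $\phi_i$ are convex and $(1/\gamma)$-smooth, the regularizer $g$ is $\lambda$-strongly convex, and $\|a_i\|\le R$. The condition number is $\kappa=R^2/(\lambda\gamma)$. Machine $k\in[K]$ holds the pairs $(a_i,\phi_i)$ for a set $\mathcal P_k$ of $n_k$ indices, and a central node knows $g$. We put $K_0=n/\max_kn_k$, so $K_0=K$ for an even split.

In a *round*, the central node sends a message to every machine and receives a reply. The *traffic* of a run is the sum, over rounds, of the length of the longest message in the round. Lengths are counted in real numbers.

### 1.1 COMMUNICATION-EFFICIENT DISTRIBUTED OPTIMIZATION

Yu, Liu and Pan (2017) solve (1) through its saddle point form. Their Theorem 1 gives $O(\kappa\log(1/\epsilon))$ rounds, and their accelerated method A-DiSPA takes $\tilde O(\sqrt\kappa\log(1/\epsilon))$ rounds. Each round carries $\Theta(d)$ numbers. Two kinds of technique improve on these costs.

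The first kind shortens the messages. Accelerated coordinate methods (Allen-Zhu et al., 2016; Hanzely and Richtárik, 2019) and random compression (Yue et al., 2023) lead to traffic of order $d+\sqrt{d\kappa}$. Their worst-case round bounds remain at least $\sqrt\kappa$.

The second kind stores data at the central node. Jin et al. (2025) show that $\tilde O(r)$ full gradients and one reusable sample of $\tilde O(\kappa/r^2)$ terms suffice to minimize a finite sum. Uploading that sample gives $r$ rounds and traffic $dr+d\kappa/(Kr^2)$, up to logarithms. This traffic is never below $d(\kappa/K)^{1/3}$.

### 1.2 OUR APPROACH

We obtain the traffic of the first kind with polynomially fewer rounds. We require $g$ to be separable, which covers ridge, elastic-net and box-constrained problems. Table 1 compares the bounds. Its middle rows translate the cited results into our model.

**Table 1.** Costs for an even split, omitting $\log(1/\epsilon)$ and subpolynomial factors. The last column takes $d=\kappa$ and $K=O(1)$.

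| Method | Rounds | Traffic | Example (rounds, traffic) |
|---|---|---|---|
| A-DiSPA | $\sqrt\kappa$ | $d\sqrt\kappa$ | $\kappa^{1/2},\ \kappa^{3/2}$ |
| Short messages | $\ge\sqrt\kappa$ | $d+\sqrt{d\kappa}$ | $\ge\kappa^{1/2},\ \kappa$ |
| Sample reuse | $r$ | $dr+d\kappa/(Kr^2)$ | $\kappa^{1/3},\ \kappa^{4/3}$ |
| Theorem 1 | $r$ | $d+\sqrt{d\kappa}+\kappa^2/(Kr^4)$ | $\kappa^{1/4},\ \kappa$ |

The algorithm combines three reductions.

1. Sampling in the dual reduces a problem of condition number $\chi$ to a few problems of the same form with $O(\chi)$ features.
2. Acceleration divides $\chi$ by $q^2$ at the price of $\tilde O(q)$ calls. Alternating it with the first reduction makes the messages shrink faster than their number grows.
3. Sampling in the primal finally leaves $O(\chi)$ examples. The remaining small matrix is uploaded once and reused in all calls.

Traffic of order $d$ is needed even for well-conditioned distributed problems (Alistarh and Korhonen, 2020). The $\sqrt\kappa$ round lower bound of Arjevani and Shamir (2015) does not apply to our method, because uploading data entries falls outside their class of algorithms.

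### 1.3 OTHER RELATED WORK

The closest works are Jin et al. (2025) and Wang et al. (2017a). From the former we take the idea that an accurate subproblem solution reveals almost nothing about the sample used to compute it. We implement it by the random rounding of Saks and Zhou (1999), inside an accelerated proximal point method (Lin et al., 2015).

Wang et al. (2017a) sketch both examples and features for ridge regression, building on dual random projection (Zhang et al., 2013). For that problem, their method is close to our endpoint $r=1$. Nested sketches also appear in linear system solvers (Dereziński et al., 2025). These sketching methods rely on a quadratic regularizer or objective, whereas neither our losses nor our regularizer need be quadratic.

Our sampled step has the form of a DANE step (Shamir et al., 2014). We analyze it by algorithmic stability (Bousquet and Elisseeff, 2002), which Wang et al. (2017b) applied to minibatch proximal updates.

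Statistical preconditioning saves rounds when the local datasets are similar (Hendrikx et al., 2020). Ghadiri et al. (2024) solve least squares with $\tilde O(Kd+d^2)$ words in total. Recent level methods attain cube-root oracle bounds in mismatched geometries (Loginov et al., 2026; Martínez-Rubio et al., 2026), with a full gradient in every query.

## 2 PRELIMINARIES

Norms are Euclidean unless marked otherwise. Let $B$ be a nonzero matrix with at most $d$ rows $B_j$, columns $b_1,\dots,b_n$, and $\|B\|_F\le1$. For $1\le\chi\le\kappa$, an *instance over $(B,\chi)$* is a problem

$$\min_x\ P(x)=\Phi(B^\top x)+g(x),\qquad \Phi(u)=\sum_i\phi_i(u_i),\quad g(x)=\sum_jg_j(x_j).\tag{2}$$

Each $\phi_i$ is convex and $\chi$-smooth. Each $g_j$ is proper, closed and $1$-strongly convex. The owner of example $i$ knows $(b_i,\phi_i)$, and the central node knows $g$.

After division by $\lambda$, problem (1) has this form with $\chi=\kappa$, columns $a_i/(R\sqrt n)$ and losses $\phi_i(R\sqrt n\,\cdot)/(n\lambda)$. If all $a_i$ vanish, no communication is needed.

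The saddle point form of (2) is $\min_x\max_y\langle By,x\rangle-\Phi^*(y)+g(x)$, and its dual is

$$\min_y\ g^*(-By)+\Phi^*(y).\tag{3}$$

The map $\nabla g^*$ is $1$-Lipschitz, and $\Phi^*$ is $(1/\chi)$-strongly convex. The unique solutions satisfy

$$x^\star=\nabla g^*(-By^\star),\qquad y^\star=\nabla\Phi(B^\top x^\star).\tag{4}$$

One gradient gives an estimate of the distance to the solution. Let $P=F+g$, with $F$ convex and $\kappa$-smooth. Put $\bar x=\nabla g^*(-\nabla F(x))$ and $\rho=\|x-\bar x\|$. Then

$$P(\bar x)-P(x^\star)\le\frac{\kappa\rho^2}{2},\qquad \frac{\rho}{2\kappa}\le\|x-x^\star\|\le2\kappa\rho.\tag{5}$$

Indeed, $\bar x$ minimizes the lower model of $P$ obtained by linearizing $F$ at $x$, so smoothness gives the first inequality. Strong convexity then gives $\|\bar x-x^\star\|\le\sqrt\kappa\rho$. Lipschitz continuity gives $\|\bar x-x^\star\|\le\kappa\|x-x^\star\|$. The triangle inequality completes (5).

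**Definition.** An *$\varepsilon$-solver for $(B,\chi)$* is a procedure with a random *stored sample*, whose law depends only on $(B,\chi)$, the partition and the algorithm's parameters. For every fixed instance over $(B,\chi)$ and every start $x_0$, its output satisfies

$$\mathbb E\|x-x^\star\|^2\le\varepsilon\|x_0-x^\star\|^2 .$$

The expectation covers the stored sample and any fresh randomness used in the call.

## 3 DISTRIBUTED SADDLE-POINT FRAMEWORK

The algorithm is a tree of solvers with three kinds of node. Throughout,

$$J=\lceil c_0\log(2d)\rceil,\qquad \delta=\frac1{4000\kappa^3},$$

where $c_0$ is a large absolute constant. At a node for $(B,\chi)$, we write $M=\lceil24\chi\rceil\le25\chi$.

### 3.1 REDUCED SUBPROBLEMS

A *feature node* stores $J$ independent samples of rows. Each sample consists of $M$ independent indices $j_1,\dots,j_M$, drawn with probabilities $p_j=\|B_j\|^2/\|B\|_F^2$. With $w_\nu=1/(Mp_{j_\nu})$, define

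$$\hat B_\nu=\sqrt{w_\nu}\,B_{j_\nu},\qquad \hat g(\xi)=\sum_{\nu=1}^Mw_\nu\,g_{j_\nu}(\xi_\nu/\sqrt{w_\nu}).$$

Then $\|\hat B\|_F=\|B\|_F$, and $\hat g$ is separable and $1$-strongly convex. Each sample has its own child solver for $(\hat B,\chi)$.

Given $x_0$, the machines set $y=\nabla\Phi(B^\top x_0)$. Each $y_i$ stays with its owner. The following steps are performed once for each stored sample.

1. The central node collects $By$. It broadcasts $x=\nabla g^*(-By)$ and the vector $\xi$ with entries $\xi_\nu=\sqrt{w_\nu}\,x_{j_\nu}$.
2. Each machine computes its entries of $c=B^\top x-\hat B^\top\xi$.
3. The child, started at $\xi$, returns an approximate solution $\tilde\xi$ of
$$\min_{\xi'}\ \Phi(\hat B^\top\xi'+c)+\hat g(\xi').\tag{6}$$
4. The central node broadcasts $\tilde\xi$, and the machines set $y=\nabla\Phi(\hat B^\top\tilde\xi+c)$.

The node returns $\nabla g^*(-By)$.

### 3.2 CENTRAL PROBLEM

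An *example node* is a leaf that stores $J$ independent samples of columns. Let $\theta_k=\sum_{i\in\mathcal P_k}\|b_i\|^2$. For each sample, machine $k$ makes $m_k=\lceil M\theta_k\rceil$ independent draws from $\mathcal P_k$, with probabilities $\|b_i\|^2/\theta_k$. It uploads the drawn columns with weights $w_i=\theta_k/(m_k\|b_i\|^2)$.

Write $F(x)=\Phi(B^\top x)$ and $\hat F(x)=\sum_{\text{draws}}w_i\phi_i(b_i^\top x)$. The node starts at $x=x_0$. For each sample in turn, it replaces $x$ by an approximate minimizer of

$$Q(x')=\hat F(x')+\langle\nabla F(x)-\nabla\hat F(x),x'\rangle+g(x').\tag{7}$$

The central node does not know the losses, so it uses interpolation. It collects the two gradients in (7) and computes $\bar x$ and $\rho$ as in (5). If $\rho=0$, then $x$ already minimizes $Q$. Otherwise it repeats these steps $J$ times, and then sets $x=\bar x$.

1. For every drawn $i$, obtain the values of $\phi_i$ at $b_i^\top\bar x$ and at $b_i^\top\bar x\pm2^{-s}\sqrt\kappa\rho\|b_i\|$ for $s=0,\dots,J$.
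2. Form the piecewise linear interpolant $\tilde\phi_i$, set to $+\infty$ beyond the outermost points.
3. Replace each $\phi_i$ by $\tilde\phi_i$ in the first term of (7), and move $\bar x$ to the minimizer.

### 3.3 ACCELERATION

An *acceleration node* with factor $q\in(1,\sqrt\chi]$ has one child, a solver for $(B,\chi/q^2)$. Let $\operatorname{prox}(z)$ be the minimizer of

$$q^{-2}\Big(P(x)+\frac{q^2-1}{2}\|x-z\|^2\Big),\tag{8}$$

which is an instance over $(B,\chi/q^2)$.

The node computes $\rho$ at $x_0$, and returns $x_0$ if $\rho=0$. Otherwise it sets

$$z_0=x_0,\qquad t_0=\Big\lceil q\log\frac{16q^2}{\delta}\Big\rceil,\qquad \eta=\frac{\sqrt\delta\,\rho}{8\kappa q^2\sqrt d}.$$

For $t=1,\dots,t_0$ it performs three steps.

1. Call the child on (8) with $z=z_{t-1}$, starting from $z_{t-1}$.
2. Round the answer to the nearest point $x_t$ of a cubic grid of side $\eta$, using a fresh uniformly random shift of the grid.
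3. Set $z_t=x_t+\frac{q-1}{q+1}(x_t-x_{t-1})$.

It returns the projection of $x_{t_0}$ onto the ball of radius $2\kappa\rho$ around $x_0$. All calls to the child use the same stored sample.

### 3.4 OVERALL ALGORITHM DESCRIPTION

Choose $r\in[1,\sqrt\kappa]$ and a budget $V\in\{dr,\ 5(d+\sqrt{d\kappa})\}$. Define

$$r_0=1,\qquad r_1=\min\{r,V/d\},\qquad r_{j+1}=\min\{r,Vr_j^2/\kappa\}\quad(j\ge1).\tag{9}$$

Let $\ell$ be the first index $j\ge1$ with $r_j=r$.

Level $j$ of the tree begins with an acceleration node of factor $r_j/r_{j-1}$. Its child is a feature node with $\chi=\kappa/r_j^2$. The $J$ children of that feature node begin level $j+1$, or are example nodes if $j=\ell$.

We omit the acceleration node if $r=1$, and we omit a feature node if its $M$ exceeds $d$. The latter happens only when $\ell=1$, because otherwise $25\kappa/r_1^2\le d$.

**Algorithm 1**

1. **Input:** $x^{(0)}$, $r$, $V$ and a number of phases.
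2. **For** each phase:
   1. Build the tree from the root down, with fresh samples. At each feature node, the machines report their contributions to the squared row norms and receive the sampled indices and weights.
   2. Upload the columns drawn at the leaves.
   3. Call the root from the current point, and move to its answer.
3. **Output:** the current point $\hat x$.

## 4 CONVERGENCE ANALYSIS

We first state the assumptions and then the guarantees. Proofs are in the Appendix.

**Assumption 1.** Each $\phi_i$ in (1) is convex and $(1/\gamma)$-smooth.

**Assumption 2.** In (1), $g(x)=\sum_jg_j(x_j)$, where each $g_j$ is proper, closed and $\lambda$-strongly convex.

We also take $1\le\kappa\le d^3$, which can be arranged by increasing $R$ or appending zero features. Compared with Yu et al. (2017), we add separability. We do not need their bound on the iterates, their conditions on local accuracy, or $K\le\kappa$.

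The first lemma serves both the primal and the dual sampling.

**Lemma 1.** *Let $h$ be proper, closed and $\sigma$-strongly convex. Let $f_1,\dots,f_s$ be independent random convex functions, each $(\sigma/24)$-smooth and drawn from a finite set. Put $\hat F=\sum_if_i$ and $F=\mathbb E\hat F$, and let $u^\star$ minimize $F+h$. Define*

$$D(u)=F(u)-F(u^\star)-\langle\nabla F(u^\star),u-u^\star\rangle,\qquad \Psi(u)=D(u)+\frac\sigma2\|u-u^\star\|^2 .$$

*For every fixed $u$, the point*

$$u^+=\arg\min_v\ \hat F(v)+\langle\nabla F(u)-\nabla\hat F(u),v\rangle+h(v)\tag{10}$$

*satisfies $\mathbb E\Psi(u^+)\le\frac12\Psi(u)$.*

**Lemma 2.** *Suppose also that $F$ is $\kappa\sigma$-smooth. Let $u_t^+$ be step (10) from $u_{t-1}$, taken with an independent sample. Suppose that, conditionally on $u_{t-1}$ and that sample,*

$$\mathbb E\|u_t-u_t^+\|^2\le\frac{\|u_{t-1}-u_t^+\|^2}{4000\kappa}.$$

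*Then $\mathbb E\|u_J-u^\star\|^2\le2\kappa(9/16)^J\|u_0-u^\star\|^2$.*

**Lemma 3.** *Let $\varepsilon_J=2\kappa^3(9/16)^J$. For large enough $c_0$, we have $\varepsilon_J\le\delta$, every feature node and example node is an $\varepsilon_J$-solver, and every acceleration node is a $\delta$-solver.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $1\le\kappa\le d^3$ and $1\le r\le\sqrt\kappa$. Put*

$$N=\kappa/r^2,\qquad \Lambda=2+\log(dK),\qquad C=\|x^{(0)}-x^\star\|^2 .$$

*For $0<\epsilon\le C/2$, Algorithm 1 with $\lceil\log_2(C/\epsilon)\rceil$ phases achieves $\mathbb E\|\hat x-x^\star\|^2\le\epsilon$. It uses at most*

$$\Lambda^{O(\ell)}\,r\,\log(C/\epsilon)$$

*rounds, and its expected traffic is at most*

$$\Lambda^{O(\ell)}\Big(V+\frac{N\min\{N,d\}}{K_0}\Big)\log(C/\epsilon).$$

*The two choices of $V$ give the following depths.*

*(a) If $V=5(d+\sqrt{d\kappa})$, then $\ell=O(\log\Lambda)$, so $\Lambda^{O(\ell)}=(dK)^{o(1)}$. If also $d\ge\kappa^{1+c}$ for a fixed $c>0$, then $\ell=O(1)$.*

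*(b) If $V=dr$, then $\ell=1$.*

In particular, let $d\ge\kappa$ and take $r=\max\{1,\sqrt\kappa/(K_0d)^{1/4}\}$ in part (a). Up to the factor $\Lambda^{O(\ell)}\log(C/\epsilon)$, this gives

$$1+\frac{\sqrt\kappa}{(K_0d)^{1/4}}\ \text{ rounds}\qquad\text{and traffic }\ d .$$

Part (b) shows that, up to logarithms, the algorithm is never worse than sample reuse at the same $r$.

## 5 EXTENSIONS

### 5.1 MESSAGES OF BOUNDED LENGTH

The upload in Algorithm 1 can be longer than $d$. Spreading it over several rounds puts the algorithm under the same per-round budget as A-DiSPA.

**Corollary 1.** *Under the hypotheses of Theorem 1, with messages of at most $d$ numbers, accuracy $\mathbb E\|\hat x-x^\star\|^2\le\epsilon$ is reached in an expected number of rounds at most*

$$\Lambda^{O(1)}\Big(1+\min\Big\{\Big(\frac{\kappa}{K_0}\Big)^{1/3},\ \frac{\kappa^{2/5}}{(K_0d)^{1/5}}\Big\}\Big)\log\frac C\epsilon .$$

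The first term of the minimum is the sample-reuse bound. The second is smaller once $d^3>\kappa K_0^2$.

### 5.2 NON-SMOOTH AND NON-STRONGLY CONVEX FUNCTIONS

The standard perturbation, also used by Yu et al. (2017), removes the need for smoothness and strong convexity.

**Corollary 2.** *Let each $\phi_i$ be convex and $L_\phi$-Lipschitz, and let $g$ be separable, proper, closed and convex. Suppose (1) has a minimizer $x^\star$ of norm at most $D_0$. Put $\kappa=4(RL_\phi D_0/\epsilon)^2$, and suppose $1\le\kappa\le d^3$. Then $\mathbb E\mathcal P(\hat x)-\mathcal P(x^\star)\le\epsilon$ is attainable at the costs in Theorem 1 and Corollary 1, with $\log(2\kappa)$ in place of $\log(C/\epsilon)$.*

For example, take $RL_\phi D_0=1$ and $d\ge4/\epsilon^2$. Then about $1+\epsilon^{-1}(K_0d)^{-1/4}$ rounds and traffic $d$ suffice. A-DiSPA takes about $1/\epsilon$ rounds and traffic $d/\epsilon$.

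### 5.3 A LIMIT FOR FEW ROUNDS

A pointer-chasing argument, in the style of Nisan and Wigderson (1993), explains the factor $\kappa^2$ in our traffic bound.

**Proposition 1.** *There are constants $c_1,c_2>0$ with the following property. Let $K$ be even, $T\ge1$ and $d\ge\kappa\ge c_1T^3$. Suppose a randomized $T$-round protocol with prefix-free binary messages achieves $\mathbb E\|\hat x-x^\star\|^2\le1/4$ on every evenly split ridge regression problem with condition number at most $\kappa$ and $\|x^\star\|^2\le\kappa$. Then, on some such problem, the machines together send at least $c_2\kappa^2/T^7$ bits in expectation.*

This has the same power of $\kappa$ as Theorem 1 when $T$ is polylogarithmic, but the powers of $T$ do not match. It also counts bits, whereas Theorem 1 counts real numbers, as Yu et al. (2017) do. We do not analyze round-off.

## 6 CONCLUSION

Alternating acceleration with dual sampling lets most rounds take place in a low-dimensional problem, and one uploaded submatrix reduces the number of rounds. For separable regularizers, this improves both communication costs of distributed saddle point methods by polynomial factors. We leave open the exact exponent of $r$ in the trade-off, and whether the overhead in Theorem 1(a) can always be made polylogarithmic.

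## APPENDIX

### A PROOF OF LEMMA 1

Put $P=F+h$ and $\psi_i(v)=f_i(v)-\langle\nabla f_i(u),v\rangle$. The objective in (10) is

$$\hat P=h+\langle\nabla F(u),\cdot\rangle+\sum_i\psi_i,\qquad\text{with }\ \mathbb E\hat P=P .$$

Let $\bar\psi_i$ be an independent copy of $\psi_i$. Let $u^i$ be the minimizer when $\bar\psi_i$ replaces $\psi_i$.

The terms common to the two objectives are $\sigma$-strongly convex. The optimality conditions, followed by monotonicity of $\nabla\psi_i$ and $\nabla\bar\psi_i$, give

$$\sigma\|u^+-u^i\|^2\le\langle\nabla\bar\psi_i(u^i)-\nabla\psi_i(u^+),u^+-u^i\rangle\le\langle\nabla\bar\psi_i(u^+)-\nabla\psi_i(u^i),u^+-u^i\rangle .$$

Hence $\|u^+-u^i\|\le(G_i+G_i')/\sigma$, where $G_i=\|\nabla\bar\psi_i(u^+)\|$ and $G_i'=\|\nabla\psi_i(u^i)\|$ have the same law.

Let $e=\mathbb EP(u^+)-P(u^\star)$. We have $\mathbb E\hat P(u^+)\le\mathbb E\hat P(u^\star)=P(u^\star)$ and $\mathbb E\psi_i(u^+)=\mathbb E\bar\psi_i(u^i)$. Convexity and Cauchy–Schwarz therefore give

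$$e\le\sum_i\mathbb E\big[\bar\psi_i(u^+)-\bar\psi_i(u^i)\big]\le\sum_i\mathbb E\big[G_i\|u^+-u^i\|\big]\le\frac2\sigma\sum_i\mathbb EG_i^2 .$$

A convex $\beta$-smooth function $f$ satisfies

$$\|\nabla f(v)-\nabla f(u^\star)\|^2\le2\beta\big(f(v)-f(u^\star)-\langle\nabla f(u^\star),v-u^\star\rangle\big).$$

Apply this to the copy of $f_i$, at $v=u^+$ and at $v=u$, with $\beta=\sigma/24$. Since the copy is independent of $u^+$,

$$\sum_i\mathbb EG_i^2\le\frac\sigma6\big(\mathbb ED(u^+)+D(u)\big).$$

Because $-\nabla F(u^\star)\in\partial h(u^\star)$, we have $D\le\Psi\le P-P(u^\star)$. Thus $e\le\frac13(e+D(u))$, and

$$\mathbb E\Psi(u^+)\le e\le\tfrac12D(u)\le\tfrac12\Psi(u).\qquad\blacksquare$$

### B PROOF OF LEMMA 2

A nonnegative $\beta$-smooth function $f$ satisfies $\|\nabla f\|^2\le2\beta f$, so $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz. Since $\Psi$ is $2\kappa\sigma$-smooth, $\sqrt\Psi$ is $\sqrt{\kappa\sigma}$-Lipschitz.

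Condition on $u_{t-1}$. Lemma 1 gives

$$\mathbb E\|u_{t-1}-u_t^+\|^2\le\frac4\sigma\big(\Psi(u_{t-1})+\mathbb E\Psi(u_t^+)\big)\le\frac6\sigma\Psi(u_{t-1}).$$

By Minkowski's inequality,

$$\sqrt{\mathbb E\Psi(u_t)}\le\Big(\sqrt{1/2}+\sqrt{6/4000}\Big)\sqrt{\Psi(u_{t-1})}\le\tfrac34\sqrt{\Psi(u_{t-1})}.$$

Iterate, and use $\frac\sigma2\|u-u^\star\|^2\le\Psi(u)\le\kappa\sigma\|u-u^\star\|^2$. ∎

### C PROOF OF LEMMA 3

Since $\kappa\le d^3$, a large $c_0$ makes $2^{-J}$ and $\varepsilon_J$ smaller than any fixed power of $1/(2d)$. In particular $\varepsilon_J\le\delta$. We argue from the leaves upward.

**Example nodes.** The weights give $\mathbb E\hat F=F$. Each sampled term has smoothness at most $\chi\theta_k/m_k\le1/24$. Also $\sum_{\text{draws}}w_i\|b_i\|^2\le1$, so $\hat F$ is $\kappa$-smooth. Thus (7) is step (10) with $h=g$ and $\sigma=1$. It remains to show that interpolation solves it accurately enough.

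Let $x^+$ minimize $Q$. The interpolated objective $\tilde Q$ satisfies $\tilde Q\ge Q$, with equality at the current $\bar x$. Hence $Q(\bar x)$ never increases. By (5), $\|\bar x-x^+\|\le\sqrt\kappa\rho$ throughout.

Fix a drawn $i$, and put

$$t=b_i^\top\bar x,\qquad \tau=b_i^\top(x^+-\bar x),\qquad \zeta=2^{-J}\sqrt\kappa\rho\|b_i\|.$$

We claim that

$$\tilde\phi_i(t+\tau/2)\le\tfrac12\phi_i(t)+\tfrac12\phi_i(t+\tau)+\kappa\zeta^2/8 .$$

If $|\tau|\ge\zeta$, there is an interpolation point $t+\beta\tau$ with $\beta\in[\frac12,1]$. Convexity of $\tilde\phi_i$, and then of $\phi_i$, gives

$$\tilde\phi_i(t+\tau/2)-\phi_i(t)\le\frac{\phi_i(t+\beta\tau)-\phi_i(t)}{2\beta}\le\frac{\phi_i(t+\tau)-\phi_i(t)}2 .$$

If $|\tau|<\zeta$, the interpolation error at $t+\tau/2$ is at most $\kappa\zeta^2/8$, and convexity of $\phi_i$ proves the claim.

Now evaluate $\tilde Q$ at $(\bar x+x^+)/2$. The claim shows that each repetition halves the gap $Q(\bar x)-Q(x^+)$, up to an additive $4^{-J}\kappa^2\rho^2/8$. After $J$ repetitions, the gap is at most $2^{-J}\kappa^2\rho^2$. By (5),

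$$\|\bar x-x^+\|^2\le8\kappa^42^{-J}\|x-x^+\|^2\le\frac{\|x-x^+\|^2}{4000\kappa}.$$

Lemma 2 shows that the node is an $\varepsilon_J$-solver.

**Feature nodes.** We apply Lemma 2 to (3), with $h=\Phi^*$, $\sigma=1/\chi$ and

$$f_\nu(y)=w_\nu\,g_{j_\nu}^*(-B_{j_\nu}y).$$

Each $f_\nu$ has smoothness at most $w_\nu\|B_{j_\nu}\|^2\le1/M\le\sigma/24$. Their sum is $\hat F(y)=\hat g^*(-\hat By)$. Its mean is $F(y)=g^*(-By)$, up to a constant from zero rows. This function is $1$-smooth, and $1\le\kappa\sigma$.

In the notation of Section 3.1, $\xi=\nabla\hat g^*(-\hat By)$ and $\nabla F(y)-\nabla\hat F(y)=-c$. Since $\Phi(\cdot+c)$ has conjugate $\Phi^*-\langle c,\cdot\rangle$, step (10) is exactly the dual of (6). Let $(\xi^+,y^+)$ solve this primal-dual pair. By (4),

$$\|\xi-\xi^+\|\le\|y-y^+\|,\qquad \|y_{\rm new}-y^+\|\le\kappa\|\tilde\xi-\xi^+\|.$$

Each child is called once during a call to the node. Given $\hat B$, its query is therefore independent of its own stored sample. The child is a $\delta$-solver, so

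$$\mathbb E\|y_{\rm new}-y^+\|^2\le\kappa^2\delta\|y-y^+\|^2=\frac{\|y-y^+\|^2}{4000\kappa},$$

as Lemma 2 requires. By (4), the initial dual error is at most $\kappa\|x_0-x^\star\|$, and the output error is at most the final dual error. The node is thus an $\varepsilon_J$-solver.

**Acceleration nodes.** Translate so that $x^\star=0$, and let $\Delta=\|x_0\|$. The normalized Moreau envelope

$$f(z)=\frac{q^2}{q^2-1}\Big(\min_x\Big\{P(x)+\frac{q^2-1}{2}\|x-z\|^2\Big\}-P(0)\Big)$$

is $1$-strongly convex and $q^2$-smooth, with minimum $f(0)=0$. Moreover $\operatorname{prox}(z)=z-\nabla f(z)/q^2$.

First consider the *ideal run*, which uses the same grids but exact proximal points. We track the usual potential for Nesterov's method. Put $v_0=x_0$ and $v_t=x_{t-1}+q(x_t-x_{t-1})$, and let

$$\mathcal E_t=f(x_t)+\tfrac12\|v_t\|^2 .$$

Then $z_t=(qx_t+v_t)/(q+1)$.

Drop the index, and write $\alpha=1/q$ and $s=\nabla f(z)$. Before rounding, the next points are

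$$x^+=z-\alpha^2s,\qquad v^+=(1-\alpha)v+\alpha z-\alpha s .$$

Smoothness gives $f(x^+)\le f(z)-\alpha^2\|s\|^2/2$. Using the identity $\alpha((1-\alpha)v+\alpha z)=z-(1-\alpha)x$, we obtain

$$\mathcal E^+\le(1-\alpha)\Big[f(z)+\langle s,x-z\rangle+\tfrac12\|v\|^2\Big]+\alpha\Big[f(z)-\langle s,z\rangle+\tfrac12\|z\|^2\Big]\le(1-\alpha)\mathcal E .$$

The last step uses convexity in the first bracket and strong convexity in the second.

By (5), rounding moves $x^+$ by at most $\bar e=\eta\sqrt d/2\le\sqrt\delta\Delta/(8q^2)$. It changes each of $\sqrt{f(x^+)}$ and $\|v^+\|/\sqrt2$ by at most $q\bar e/\sqrt2$, and so changes $\sqrt{\mathcal E^+}$ by at most $q\bar e$. Since $\mathcal E_0\le q^2\Delta^2$,

$$\sqrt{\mathcal E_t}\le e^{-t/(2q)}q\Delta+2q^2\bar e\le e^{-t/(2q)}q\Delta+\sqrt\delta\Delta/4 .$$

The ideal run therefore always satisfies

$$\|x_{t_0}\|^2\le\delta\Delta^2/2,\qquad \|z_t-\operatorname{prox}(z_t)\|\le\|z_t\|\le\sqrt{2\mathcal E_t}\le2q\Delta .$$

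The ideal queries depend only on the grid shifts, so they are independent of the child's stored sample. The child is a feature node or an example node. On each ideal query, its expected distance from the proximal point is thus at most $2q\Delta\sqrt{\varepsilon_J}$.

A fresh random grid rounds two points $a,b$ differently with probability at most $\|a-b\|_1/\eta$. The actual run follows the ideal run until such a disagreement occurs on an ideal query. By a union bound, the two runs differ with probability at most

$$t_0\,\frac{2q\Delta\sqrt{d\,\varepsilon_J}}{\eta}\le32\,t_0\,d\,q^3\kappa^2\sqrt{\varepsilon_J/\delta}\le\frac{\delta}{128\kappa^4}.$$

By (5), the final ball contains $x^\star$. Projection therefore does not increase the error, and it caps the squared error at $(4\kappa\rho)^2\le64\kappa^4\Delta^2$. The expected squared error is at most $\delta\Delta^2/2+\delta\Delta^2/2$. ∎

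### D PROOF OF THEOREM 1

Each phase uses fresh samples, so by Lemma 3 it at least halves the expected squared error. It remains to bound the depth and the cost of one phase.

**Depth.** Part (b) is immediate from (9). For part (a), put $u_j=Vr_j/\kappa$. Until the cap $r$ is reached,

$$u_1=\frac{V^2}{d\kappa}\ge25\max\{1,d/\kappa\},\qquad u_{j+1}=u_j^2,\qquad r_j=r_1u_1^{2^{j-1}-1}.$$

Hence $\ell\le1+\lceil\log_2(1+\log r/\log(V^2/(d\kappa)))\rceil$, which gives both claims.

**Rounds.** An acceleration node uses one round and makes $O(qJ)$ calls. A feature node uses $O(J)$ rounds and makes $J$ calls. An example node uses $O(J^2)$ rounds. So there are at most $\Lambda^{O(j)}r_j$ calls at level $j$, and at most $\Lambda^{O(\ell)}r$ rounds overall. Building the tree takes $O(\ell)$ further rounds.

**Vectors.** Let $d_0=d$, and let $d_j\le\min\{d,25\kappa/r_j^2\}$ be the number of features after level $j$. This sequence is nonincreasing. Messages at level $j$ have length $O(d_{j-1})$, and (9) gives

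$$r_1d_0\le V,\qquad r_jd_{j-1}\le25V\quad(j\ge2).$$

The iterates and gradients at the leaves have length $d_\ell$, and $rd_\ell\le r_\ell d_{\ell-1}$. All these messages therefore cost $\Lambda^{O(\ell)}V$. The row norms, indices and weights used to build the tree cost $\Lambda^{O(\ell)}d$, and $d\le V$.

**Sampled examples.** Consider one feature sample. The new mass $\hat\theta_k$ of machine $k$ is a sum of independent variables in $[0,1/M]$, with total mean $\theta_k$. Therefore $\mathbb Ee^{M\hat\theta_k}\le e^{2M\theta_k}$. Summing over $k$ and applying Jensen's inequality gives

$$\mathbb E\max_k\hat\theta_k\le2\max_k\theta_k+\frac{\log K}{M}.$$

At the root $\theta_k\le1/K_0$, and $M\ge N$ at every level. Each leaf has $\chi=N$, and so satisfies

$$\mathbb E\max_km_k=O\big(2^\ell(N/K_0+\Lambda)\big).$$

There are at most $J^\ell$ leaves. A drawn example costs $O(\min\{N,d\})$ numbers to upload. It costs at most $\Lambda^{O(\ell)}r$ further numbers in loss values. The expected traffic from these messages is at most

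$$\Lambda^{O(\ell)}(N/K_0+1)\big(\min\{N,d\}+r\big).$$

Since $d,r\le V$, only the term $rN/K_0$ needs checking. If $N\le d$, then $rN\le\min\{dr,\sqrt{d\kappa}\}\le V$. If $N>d$, then $r^2<\kappa/d\le d^2$, so $rN/K_0\le Nd/K_0$. Both cases fit the stated bound. ∎

### E PROOFS FOR SECTION 5

**Corollary 1.** Let $r$ be the larger of $1$ and the stated minimum. Then $N\min\{N,d\}/K_0\le dr$, so Theorem 1(b) gives expected traffic $\Lambda^{O(1)}dr\log(C/\epsilon)$. A round whose longest message has length $s$ can be simulated by $O(1+s/d)$ rounds with messages of length $d$. Summing over rounds proves the bound. ∎

**Corollary 2.** Put $\gamma=\epsilon/(2L_\phi^2)$ and $\lambda=\epsilon/(2D_0^2)$. Replace each loss by its Moreau envelope with parameter $\gamma$, and add $\frac\lambda2\|x\|^2$. The new objective $\tilde{\mathcal P}$ has condition number $\kappa$ and satisfies

$$\mathcal P(x)-\epsilon/4\le\tilde{\mathcal P}(x)-\tfrac\lambda2\|x\|^2\le\mathcal P(x).$$

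Its minimizer $\tilde x$ therefore has $\tilde{\mathcal P}(\tilde x)\le\mathcal P(x^\star)+\epsilon/4$ and $\|\tilde x\|^2\le\epsilon/\lambda$.

Run $\lceil\log_2(2\kappa)\rceil$ phases from $0$ to obtain $x$. Then take one proximal gradient step of size $1/(\lambda\kappa)$ to obtain $\hat x$. This gives

$$\mathbb E\tilde{\mathcal P}(\hat x)-\tilde{\mathcal P}(\tilde x)\le\tfrac{\lambda\kappa}2\,\mathbb E\|x-\tilde x\|^2\le\epsilon/2 .$$

Adding the two approximation errors of $\epsilon/4$ proves the claim. ∎

**Proposition 1.** Let $L\in\{T+2,T+3\}$ be even, and put $m=\lfloor\kappa/(32L^3)\rfloor$. For large $c_1$ we have $m\ge3$. Take $U_1=I$ and independent Haar matrices $U_2,\dots,U_L\in SO(m)$. With blocks $x_1,\dots,x_L\in\mathbb R^m$ and the constant $x_0=e_1$, consider

$$\mathcal P(x)=8L^2\sum_{j=1}^L\|x_j-U_jx_{j-1}\|^2+\tfrac12\|x\|^2 .$$

This is a ridge problem with $mL$ examples, $R^2=2$ and condition number $32mL^3\le\kappa$. Give a copy of the odd terms to each machine in one half, and a copy of the even terms to each machine in the other half. Copying changes neither the average loss nor the condition number. We treat the two halves as two parties.

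Let $v_j=U_j\cdots U_1e_1$. Since $\mathcal P(x^\star)\le\mathcal P(v)=L/2$, we have $\|x^\star\|^2\le L\le\kappa$ and

$$\|x_L^\star-v_L\|\le\sum_j\|x_j^\star-U_jx_{j-1}^\star\|\le\tfrac14 .$$

The protocol thus achieves $\mathbb E\|\hat x_L-v_L\|\le3/4$.

Condition on the protocol's random seed throughout. Let $\Pi_j$ be the replies in the first $j$ rounds, let $\Pi$ be all replies, and let $S$ be their expected total length. Put $\mathcal F_j=(\Pi_{j-2},U_1,\dots,U_{j-1})$. By the rectangle property of protocols, the parties' inputs are independent given $\mathcal F_j$. Define

$$\omega_j=\mathbb E\,W_1\big(\operatorname{law}(v_j\mid\mathcal F_j),\pi\big),$$

where $W_1$ is the Wasserstein distance and $\pi$ is the uniform law on the sphere. Then $\omega_2=0$.

Let $\mu$ be the law of $U_{j+1}$ given $\mathcal F_{j+1}$. It depends only on $\mathcal F_j$ and the replies of the owner of $U_{j+1}$ in round $j-1$. Given $\mathcal F_j$, it is therefore independent of $v_j$, which the other party determines.

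For $U\sim\mu$, the function $v\mapsto W_1(\operatorname{law}(Uv),\pi)$ is $1$-Lipschitz. Coupling $U$ with a Haar matrix shows that its $\pi$-average is at most $W_1(\mu,\mathrm{Haar})/\sqrt m$, in the Frobenius metric. Hence

$$\omega_{j+1}\le\omega_j+\mathbb E\,W_1(\mu,\mathrm{Haar})/\sqrt m .$$

Every law $\mu$ on $SO(m)$ satisfies $W_1(\mu,\mathrm{Haar})\le c_3\sqrt{\mathrm{KL}(\mu\|\mathrm{Haar})/m}$ for an absolute constant $c_3$ (Meckes, 2019, Chapter 5; Bobkov and Götze, 1999). Here

$$\mathbb E\,\mathrm{KL}(\mu\|\mathrm{Haar})\le I(U_{j+1};\Pi\mid U_1,\dots,U_j),$$

and these mutual informations sum to at most $H(\Pi)\le S$. Cauchy–Schwarz gives $\omega_L\le c_3\sqrt{LS}/m$.

Finally, $\hat x_L$ is determined by $\mathcal F_L$. Every fixed point has mean distance at least $1$ from a uniform unit vector, by symmetry. So $3/4\ge1-\omega_L$, and

$$S\ge\frac{m^2}{16c_3^2L}\ge\frac{c_2\kappa^2}{T^7}.\qquad\blacksquare$$
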